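# Every Test of Jointly Normal Statistics Is Dominated by a Split z-Test with Twice the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned tests usually choose a statistic on one part of the sample and evaluate it on the rest. We determine how much any full-sample method can gain over this practice when the base statistics are jointly normal. For every test with $n$ observations and level $\alpha\le 1/2$, we construct a rule that learns one linear combination from $n$ observations. The ordinary one-sided $z$-test of that combination on $n$ new observations is at least as powerful as the given test at every alternative. The inequality has no error term and holds in every dimension. Neither half can be shortened, and choosing the split from the data does not lower the factor two. We also extend the comparison, at a fixed level and with vanishing error, to all permutation two-sample tests under local alternatives.

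## 1 Introduction

The power of a kernel test depends on its kernel, and good kernels are usually learned from data [1, 2]. The standard way to keep such a test valid is to split the sample. Kübler, Jitkrittum, Schölkopf and Muandet [3] showed that splitting can be avoided when the candidate statistics are linear combinations of a jointly normal vector. Their one-sided test (OST) outperformed splitting at every proportion in their experiments. They also observed that no principle was available for choosing this proportion.

These findings concern one full-sample test and one learner, so they leave the underlying question open. *How much can be gained by not splitting, if both the test and the learner may be arbitrary?* A full-sample test can use any nonlinear feature of thousands of base statistics, whereas a split test must commit to a single direction. One might therefore expect the gap to grow with the dimension or with the complexity of the alternatives.

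We answer the question exactly in the Gaussian model of [3].

1. Any test with $n$ observations is dominated, at all alternatives simultaneously, by a split $z$-test with $n+n$ observations (Theorem 1). This holds at $\alpha=0.05$ and at every other level up to $1/2$.
2. The guarantee fails if either part has fewer than $n$ observations. It also fails for sequentially chosen splits with fewer than $2n$ observations in total (Theorem 2).
3. For two-sample problems on an arbitrary space, $n+n$ observations match every permutation test up to a vanishing error. The error is uniform over all alternatives whose relative density difference is $o(n^{-3/8})$ (Theorem 3). No finite set of base statistics is assumed.

The proof starts from the conditioning idea in [3]. Up to an arbitrarily small error, *every* test is a one-dimensional selective test. We move its one unrevealed coordinate to the held-out sample. The training copy of that coordinate is then free, and it carries enough information to choose the side of a one-sided test.

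## 2 Preliminaries

We write $\Phi$ for the standard normal distribution function and $\Phi'$ for its density. Throughout, $\alpha\in(0,1/2]$ and $z:=\Phi^{-1}(1-\alpha)\ge0$.

**Jointly normal base statistics.** Let $\tau\in\mathbb R^d$ collect $d$ empirical means computed from $n$ observations, such as linear-time estimates of the squared maximum mean discrepancy (MMD) for $d$ kernels. As in [3], we work in the model $\tau\sim\mathcal N(\mu,\Sigma/n)$ with known positive definite $\Sigma$, and test $\mu=0$. After whitening,

$$X:=\sqrt n\,\Sigma^{-1/2}\tau\sim\mathcal N(\theta,I_d),\qquad \theta:=\sqrt n\,\Sigma^{-1/2}\mu .$$

A *level-$\alpha$ test* is a measurable $\varphi:\mathbb R^d\to[0,1]$ with $\mathbb E_0\varphi(X)\le\alpha$. The Wald test, OST, and all calibrated rules for selecting or aggregating base statistics are examples.

**Split tests.** A *learner* is a possibly randomized map from training data to a unit vector $\beta\in\mathbb R^d$. A *$(t,s)$-split test* trains on $tn$ observations and holds out $sn$ observations. With held-out statistic $X'\sim\mathcal N(\sqrt s\,\theta,I_d)$, it rejects when $\beta^\top X'>z$. Its level is exactly $\alpha$ given the training data, and its power is

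$$\mathbb E_\theta\,\Phi(\sqrt s\,\beta^\top\theta-z).$$

In the kernel example, $\Sigma^{-1/2}\beta$ gives the coefficients of a linear combination of the base kernels. The coefficients may be negative.

## 3 Domination by split tests

### 3.1 An exact comparison

**Theorem 1.** *Let $d\ge1$ and $s\ge1$, and let $\varphi$ be any level-$\alpha$ test. There is a learner $\beta=\beta(X)$ such that*

$$\mathbb E_\theta\,\Phi(\sqrt s\,\beta^\top\theta-z)\ \ge\ \mathbb E_\theta\,\varphi(X)\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$

The learner depends on $\varphi$, $\alpha$ and $s$, but not on $\theta$. Thus every lower bound on the power of $\varphi$, whether local, Bayesian or minimax, passes to a split test.

**Corollary 1.** *Fix any set of alternatives $\mu$ and any target power. If some level-$\alpha$ test reaches the target uniformly over that set with $n$ observations, then a split $z$-test does so with $2n$.*

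Algorithm 1 describes the construction. It looks at $X$ through a sequence of very noisy projections. Each projection avoids the one direction that would change the conditional level of $\varphi$ to first order. Eventually $X$ is nearly determined except for a scalar $\xi$ along a direction $u$, and the conditional level is still close to $\alpha$. The learner returns $u$ or $-u$ according to the value of $\xi$.

> **Algorithm 1: learning a direction from a test**
>
> **Input:** training statistic $X$, Lipschitz test $\varphi$, held-out size $s$, number of steps $K$.
>
> 1. Set $\Delta=K^{-2/3}$, $\Gamma=I_d$ and $m=y=0$.
> 2. Repeat $K$ times:
>    - Compute $v=\operatorname{Cov}(Z,\varphi(Z))$ for $Z\sim\mathcal N(m,\Gamma)$.
>    - Let $\Pi$ project onto $v^\perp$, or onto $e_1^\perp$ if $v=0$.
>    - Draw $O\sim\mathcal N(\sqrt\Delta\,\Pi X,I_d)$.
>    - Update $\Gamma^{-1}\leftarrow\Gamma^{-1}+\Delta\Pi$, $\ y\leftarrow y+\sqrt\Delta\,\Pi O$ and $m\leftarrow\Gamma y$.
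> 3. Let $(\sigma^2,u)$ be a top eigenpair of $\Gamma$ with $\|u\|=1$, and put $\xi=u^\top(X-m)/\sigma$.
> 4. Rescale $x\mapsto\varphi(m+\sigma xu)$ as in (4) below, to get a test $\psi$ with standard normal mean $\alpha$.
> 5. Solve $\sqrt s\,\Phi'(z)\,(1-2\Phi(x_0))=\sigma\int x\psi(x)\Phi'(x)\,dx$ for $x_0$.
>
> **Output:** $\beta=\operatorname{sign}(\xi-x_0)\,u$.

The learner in Theorem 1 is a limit of these rules. Appendix A gives the proof.

### 3.2 Choosing the split

To allow data-dependent splits, represent the accumulating sample by $X(t)=t\theta+B(t)$, where $B$ is a standard Brownian motion in $\mathbb R^d$. One unit of time corresponds to $n$ observations. An *adaptive split with budget $T$* chooses a stopping time $\zeta\le T$ and a unit vector $\beta$ known at time $\zeta$, possibly using independent randomization. It rejects when

$$\beta^\top(X(T)-X(\zeta))>z\sqrt{T-\zeta}.$$

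One sequence of tests gives all our lower bounds. Let $\eta_d:=d\,\Phi(-\sqrt{2\log d})$, which tends to zero. For large $d$, let $\varphi_d$ reject when

$$X_1>\Phi^{-1}(1-\alpha+\eta_d)\qquad\text{or}\qquad\max_{j\le d}X_j>\sqrt{2\log d}.$$

It has level $\alpha$ by the union bound. In kernel terms, it tests a default kernel and also scans a dictionary.

**Theorem 2.** *Consider either all $(t,s)$-split tests for a fixed pair with $\min(t,s)<1$, or all adaptive splits with a fixed budget $T<2$. There is $c>0$ such that, for all large $d$, each procedure in the class has power at most $\mathbb E_\theta\varphi_d-c$ at some $\theta$ with nonnegative entries.*

Consequently, $(t,s)$-split tests can dominate every test in every dimension **if and only if $t\ge1$ and $s\ge1$**. With training fraction $f$, the worst-case factor in sample size is exactly $1/\min(f,1-f)$. The even split is its unique minimizer. Theorem 2 is proved in Appendix B.

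### 3.3 Beyond jointly normal statistics

Let $P,Q$ be distributions on any measurable space. We observe independent pairs $(x_i,y_i)$. The label $y_i$ is a fair sign, and $x_i$ is drawn from $P$ if $y_i=1$ and from $Q$ otherwise. Put

$$r:=\frac{d(P-Q)}{d(P+Q)},\qquad\text{so that}\qquad r(x_i)=\mathbb E[y_i\mid x_i].$$

A test on $n$ pairs is *conditionally calibrated* if, for all $x_1,\dots,x_n$, its average over the $2^n$ labelings is at most $\alpha$. Every level-$\alpha$ permutation test has this property, including tests that retrain a deep kernel for each permutation.

A *witness split test* uses $2n$ pairs. It chooses a unit vector $w\in\mathbb R^n$ from the pooled points $x_1,\dots,x_{2n}$ and the training labels $y_1,\dots,y_n$. The entry $w_i$ is the value of the learned witness at $x_{n+i}$. The test rejects when

$$\sum_{i=1}^n w_i\,y_{n+i}>\Phi^{-1}(1-\alpha+\|w\|_\infty), \tag{2}$$

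with an infinite threshold if $\|w\|_\infty\ge\alpha$. Its level is at most $\alpha$ for every $n$, by the Berry–Esseen inequality with constant one.

**Theorem 3.** *Let $\rho\ge n^{-1/2}$, and let $\varphi$ be a conditionally calibrated test on $n$ pairs. There is a witness split test such that, for all $P,Q$ with $\|r\|_\infty\le\rho$,*

$$\mathbb P_{P,Q}(\text{split test rejects})\ \ge\ \mathbb E_{P,Q}\,\varphi-C_\alpha\,(n^3\rho^8)^{1/6}.$$

*The constant $C_\alpha$ depends only on $\alpha$.*

The error vanishes when $\rho=o(n^{-3/8})$, which is polynomially beyond the parametric scale $n^{-1/2}$. No smoothness or dimension assumption is made on $r$. The proof is in Appendix C.

## 4 Related work

Moran [4] proposed learning a direction on one part of a sample and testing it on the other. Cox [5] studied the efficiency of splitting in a sparse normal-means example. Fithian, Sun and Taylor [6] and Jacobovic [7] showed that split tests are typically inadmissible. Theorem 1 is a converse to those results, since it limits what any replacement can achieve.

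The closest quantitative results treat particular statistics or classes. Kim and Ramdas [8] found a factor $\sqrt2$ in signal-to-noise ratio between certain split statistics and their full-sample U-statistics. Gerber, Han and Polyanskiy [9] showed that classifier tests attain minimax sample complexity, up to constant or logarithmic factors, for several classes that include Gaussian Sobolev ellipsoids. Held-out witness tests were developed in [10], and adaptive splitting for multiple outcomes is studied in [11]. We know of no earlier exact comparison at a fixed level that covers all tests and all alternatives.

The reduction to one dimension uses Eldan's stochastic localization [12], in the noisy-observation form of El Alaoui and Montanari [13]. Steering the process to preserve a constraint and end on a low-dimensional set is a known idea. See Klartag [14] and Kook and Vempala [15, §4.2]. We give a discrete version and track it under the alternative. Selection from noisy views also underlies data fission [16]. The step that turns this decomposition into exact domination by a one-sided split test is Lemma 2.

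Appendix C uses Lindeberg replacement for Bayesian inference problems, as in [17], and the information bound on selection bias from [18].

## 5 Examples

Two examples show why a comparison of particular procedures cannot settle the question.

**Splitting can beat OST with the same total sample.** Take $\Sigma=I_d$ and $\theta=c\,d^{-1/2}(1,\dots,1)$ with $c>0$, and let $d\to\infty$. Let $l$ be the number of positive coordinates of $X$. For $l\ge2$, OST compares $\|X_+\|^2$ with the $\chi^2_l$ quantile, which is $l+z\sqrt{2l}+O(1)$.

The variables $(X_j)_+^2-\mathbf 1\{X_j>0\}$ have mean $c/\sqrt{2\pi d}+O(1/d)$ and variance tending to one. Also $2l/d\to1$ in probability. By the central limit theorem, the power of OST tends to

$$\Phi\big(c/\sqrt{2\pi}-z\big).$$

The splitting baseline in [3] normalizes the positive part of the training statistic. The law of large numbers gives $\beta^\top\theta\to c/\sqrt\pi$. With training fraction $f$, its power tends to

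$$\Phi\big(c\sqrt{(1-f)/\pi}-z\big).$$

This exceeds the limit for OST whenever $f<1/2$. So the ordering observed in [3] does not hold in general.

**A natural learner can lose an unbounded factor.** Take $\theta=c\,(2\log d)^{-1/2}(1,\dots,1)$. The threshold $q_d$ of the size-$\alpha$ maximum test satisfies $q_d\sim\sqrt{2\log d}$, and hence $\Phi(\theta_1-q_d)/\Phi(-q_d)\to e^c$. Its power therefore tends to $1-(1-\alpha)^{e^c}$.

A split test that selects a single base statistic has power tending to $\alpha$ for every fixed $(t,s)$. By Theorem 1, a different learner matches the maximum test already at $t=s=1$.

## 6 Conclusion

For jointly normal base statistics, avoiding a split can save at most half of the observations relative to a suitably designed learner. The bound is exact at each level up to $1/2$ and cannot be improved.

Our learners are randomized and depend on the test to be matched, and we make no claim about their running time. Sharpness is proved in the Gaussian model. We do not know how far the range $\rho=o(n^{-3/8})$ in Theorem 3 can be enlarged.

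## A Proof of Theorem 1

Lemma 1 reduces an arbitrary test to one coordinate, and Lemma 2 solves the one-dimensional problem. A compactness argument then removes the approximation error.

We use two elementary facts. First, suppose that $D$ is a function of $X$ and independent randomness, with $|D|\le1$. Cauchy–Schwarz gives

$$\mathbb E_\theta|D|\le e^{\|\theta\|^2/2}\,(\mathbb E_0|D|)^{1/2}. \tag{3}$$

Second, a function $f$ with values in $[0,1]$ and mean $a$ can be rescaled to have mean $\alpha$ by taking

$$\frac{\alpha}{a}\,f\quad\text{if }a\ge\alpha,\qquad\qquad 1-\frac{1-\alpha}{1-a}\,(1-f)\quad\text{if }a<\alpha. \tag{4}$$

This keeps the values in $[0,1]$, preserves the Lipschitz property, and changes $f$ by $|a-\alpha|$ in $L^1$.

### A.1 Reduction to one coordinate

**Lemma 1.** *Let $\varphi$ be $A$-Lipschitz with $\mathbb E_0\varphi=\alpha$. Run steps 1–4 of Algorithm 1, and let $\mathcal F_j$ be generated by the first $j$ draws of $O$. Then $u,\sigma,\psi$ are $\mathcal F_K$-measurable and $0<\sigma\le1$. Under every $\theta$,*

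$$\xi\mid\mathcal F_K\sim\mathcal N(\sigma u^\top\theta,\,1).$$

*Moreover, $\mathbb E_0|\psi(\xi)-\varphi(X)|\le(1+2A\sqrt{2d})\,K^{-1/6}$.*

*Proof.* Let $m_j,\Gamma_j$ be the values after $j$ steps, and let $v_j,\Pi_j$ be computed from them. The likelihood of the next draw $O_{j+1}$, as a function of $X=x$, is proportional to

$$\exp\big(\sqrt\Delta\,x^\top\Pi_jO_{j+1}-\Delta\,x^\top\Pi_jx/2\big).$$

By Bayes' rule and induction,

$$X\mid\mathcal F_j\sim\mathcal N(m_j+\Gamma_j\theta,\ \Gamma_j),\qquad 0\prec\Gamma_j\preceq I_d .$$

Choosing the eigenvector measurably, we obtain the assertions about $\sigma$ and $\xi$.

*The conditional level stays near $\alpha$.* Work under $\theta=0$ and put $h_j:=\mathbb E_0[\varphi(X)\mid\mathcal F_j]$. Condition on $\mathcal F_j$. Diagonalize the covariance of $\Pi_jX$ on the range of $\Pi_j$. Let $\lambda_i\in(0,1]$ be its eigenvalues and $Z$ the vector of standardized coordinates.

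Let $\tilde O$ collect the corresponding standardized coordinates of $O_{j+1}$. The remaining coordinate of $O_{j+1}$ is pure noise. The pairs $(Z_i,\tilde O_i)$ are independent and bivariate normal, with correlations $\varrho_i$ satisfying

$$\varrho_i^2=\frac{\Delta\lambda_i}{1+\Delta\lambda_i}\le\Delta.$$

Define $g(Z):=\mathbb E_0[\varphi(X)\mid\mathcal F_j,Z]-h_j$. It has mean zero, and it is orthogonal to linear functions of $Z$ because $\Pi_jv_j=0$. Its Hermite expansion thus contains only terms of degree at least two.

We have $h_{j+1}-h_j=\mathbb E_0[g(Z)\mid\mathcal F_j,\tilde O]$. By Mehler's formula, this conditional expectation multiplies the Hermite coefficient of multi-index $\nu$ by $\prod_i\varrho_i^{\nu_i}$. Therefore

$$\mathbb E_0[(h_{j+1}-h_j)^2\mid\mathcal F_j]\le\Delta^2\,\mathbb E_0[g(Z)^2\mid\mathcal F_j]\le\Delta^2.$$

Summing the martingale increments gives

$$\mathbb E_0(h_K-\alpha)^2\le K\Delta^2=K^{-1/3}. \tag{5}$$

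*Only one coordinate remains uncertain.* We have

$$\Gamma_K^{-1}=(1+K\Delta)I_d-\Delta\sum_{j<K}(I_d-\Pi_j).$$

The subtracted matrix is positive semidefinite with trace $K\Delta$, so at most one of its eigenvalues exceeds $K\Delta/2$. Hence all eigenvalues of $\Gamma_K$ except the largest are at most $2K^{-1/3}$. With $\psi_0(x):=\varphi(m_K+\sigma xu)$, it follows that

$$\mathbb E_0|\varphi(X)-\psi_0(\xi)|\le A\,\mathbb E_0\|X-m_K-\sigma\xi u\|\le A\sqrt{2d}\,K^{-1/6}. \tag{6}$$

By (5) and (6), the standard normal mean of $\psi_0$ differs from $\alpha$ by at most $(1+A\sqrt{2d})K^{-1/6}$ in expected absolute value. This bounds the cost of the rescaling (4). Adding (6) completes the proof. ∎

### A.2 The one-dimensional comparison

**Lemma 2.** *Let $Z$ be standard normal and $k\ge1$. Let $\psi:\mathbb R\to[0,1]$ be continuous with $\mathbb E\psi(Z)=\alpha$, and put $v:=\mathbb E[Z\psi(Z)]$. The equation*

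$$k\,\Phi'(z)\,(1-2\Phi(x_0))=v \tag{7}$$

*has a unique solution $x_0\in\mathbb R$. For every $\vartheta\in\mathbb R$,*

$$\Phi(\vartheta-x_0)\,\Phi(k\vartheta-z)+\Phi(x_0-\vartheta)\,\Phi(-k\vartheta-z)\ \ge\ \mathbb E\psi(Z+\vartheta). \tag{8}$$

*Proof.* We have

$$v-\Phi'(z)=\mathbb E\big[(Z-z)(\psi(Z)-\mathbf 1\{Z>z\})\big]<0.$$

The inequality is strict because $\psi$ is continuous. By symmetry $|v|<\Phi'(z)$, so (7) has a unique solution. Both sides of (8) equal $\alpha$ at $\vartheta=0$, and both have derivative $v$ there.

We use the following classical sign principle twice.

(∗) *Let $M$ be normal with mean $\vartheta$ and fixed variance. Let $D$ be bounded, nonpositive inside a nondegenerate bounded interval, and nonnegative outside it. If $\mathbb E_\vartheta D(M)$ and its derivative vanish at $\vartheta=0$, then $\mathbb E_\vartheta D(M)\ge0$ for all $\vartheta$.*

Indeed, the assumptions give $\mathbb E_0D(M)=\mathbb E_0[MD(M)]=0$. The likelihood ratio is convex in $M$. After subtracting its chord through the endpoints of the interval, its product with $D$ is nonnegative. This proves (∗).

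**Step 1: a two-sided test dominates $\psi$.** Consider cutoffs with $\Phi(c_1)+\Phi(-c_2)=\alpha$. As $\Phi(c_1)$ runs through $(0,\alpha)$, the quantity $\Phi'(c_2)-\Phi'(c_1)$ moves continuously from $\Phi'(z)$ to $-\Phi'(z)$. We can therefore choose finite cutoffs with

$$c_1<-z\le0\le z<c_2,\qquad \Phi'(c_2)-\Phi'(c_1)=v.$$

By (∗), the test that rejects outside $[c_1,c_2]$ is everywhere at least as powerful as $\psi$.

**Step 2: $c_1<x_0<c_2$.** Since $c_1<0$, we have $\Phi(c_1)\le\frac12e^{-c_1^2/2}$. Hence $2\Phi'(z)\Phi(c_1)\le\Phi'(c_1)$. Together with $\Phi'(z)>\Phi'(c_2)$, this gives

$$k\,\Phi'(z)(1-2\Phi(c_1))\ \ge\ \Phi'(z)(1-2\Phi(c_1))\ >\ \Phi'(c_2)-\Phi'(c_1)=v.$$

Comparison with (7) shows that $x_0>c_1$. Symmetrically, $x_0<c_2$.

**Step 3: the split test dominates the two-sided test.** Let $\xi\sim\mathcal N(\vartheta,1)$ and $\xi'\sim\mathcal N(k\vartheta,1)$ be independent. The left side of (8) is the probability of

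$$\mathcal R:=\{\xi>x_0,\ \xi'>z\}\cup\{\xi<x_0,\ \xi'<-z\}.$$

Put

$$M:=\frac{\xi+k\xi'}{1+k^2},\qquad W:=\frac{k\xi-\xi'}{1+k^2}.$$

These are independent normal variables with means $\vartheta$ and $0$. They satisfy $\xi=M+kW$ and $\xi'=kM-W$. Let $F$ be the distribution function of $W$, and define

$$D(m):=\mathbb P(\mathcal R\mid M=m)-\mathbb P(\xi\notin[c_1,c_2]\mid M=m).$$

This continuous function does not depend on $\vartheta$. By (∗), it suffices to show that $\{D<0\}$ is a nonempty bounded interval.

Let $m_\pm:=(x_0\pm kz)/(1+k^2)$. Given $M=m$, the first part of $\mathcal R$ is possible only if $m>m_+$, and the second only if $m<m_-$. So $D<0$ on $[m_-,m_+]$.

For $m\ge m_+$, a direct calculation gives

$$D(m)=F(b(m))-F(a_1(m))-F(a_2(m))-F(a_3(m)),$$

where

$$b(m)=\frac{c_2-m}{k},\quad a_1(m)=\frac{c_1-m}{k},\quad a_2(m)=\frac{x_0-m}{k},\quad a_3(m)=z-km.$$

Suppose that $D(m_*)\ge0$ for some $m_*>m_+$. Then $a_i(m_*)<b(m_*)$ for each $i$. The slopes satisfy $a_i'\le b'<0$ because $k\ge1$, so $a_i<b$ on all of $[m_*,\infty)$. Since $(\log F)'$ is positive and decreasing, on this half-line

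$$\frac{d}{dm}\log\frac{F(a_i)}{F(b)}=a_i'\,(\log F)'(a_i)-b'\,(\log F)'(b)\le0.$$

Thus $D/F(b)$ is nondecreasing there, and $D$ stays nonnegative.

By Steps 1 and 2, each gap $b-a_i$ is eventually bounded below by a positive constant. Also $b(m)\to-\infty$ as $m\to\infty$. Therefore $F(a_i)/F(b)\to0$, and $D$ is eventually positive.

The same argument applies to $m\le m_-$ after replacing $(c_1,c_2,x_0)$ by $(-c_2,-c_1,-x_0)$. Hence $\{D<0\}$ is a nonempty bounded open interval, and (8) follows. ∎

### A.3 Completion of the proof

Increasing $\varphi$ if necessary, assume that $\mathbb E_0\varphi=\alpha$. By density and (4), there are Lipschitz tests $\varphi_i$ with null mean $\alpha$ and $\mathbb E_0|\varphi_i-\varphi|\to0$. Apply Lemma 1 to each $\varphi_i$, with $K_i$ large enough that $\mathbb E_0|\psi_i(\xi_i)-\varphi(X)|\to0$. Let $\beta_i$ be the output of Algorithm 1.

Condition on $\mathcal F_{K_i}$ and apply Lemma 2 with $\vartheta=\sigma u^\top\theta$ and $k=\sqrt s/\sigma\ge1$. The left side of (8) is then the conditional power of the split test. Taking expectations and using (3), we get for every $\theta$

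$$\mathbb E_\theta\Phi(\sqrt s\,\beta_i^\top\theta-z)\ \ge\ \mathbb E_\theta\psi_i(\xi_i)\ \longrightarrow\ \mathbb E_\theta\varphi(X). \tag{9}$$

The null laws of $(X,\beta_i)$ are tight, since the first marginal is fixed and the sphere is compact. Pass to a weakly convergent subsequence. The conditional law of $\beta$ given $X$ under the limit defines a learner, which does not depend on $\theta$.

The left side of (9) equals

$$\mathbb E_0\Big[e^{\theta^\top X-\|\theta\|^2/2}\,\Phi(\sqrt s\,\beta_i^\top\theta-z)\Big].$$

The integrand is continuous in $(X,\beta_i)$, and its second moment is at most $e^{\|\theta\|^2}$. The expectations therefore converge along the subsequence for every $\theta$. This proves (1). ∎

## B Proof of Theorem 2

Suppose the claim fails. Then, along a sequence $d\to\infty$, there are procedures in the class with power at least $\mathbb E_\theta\varphi_d-o(1)$, uniformly over $\theta\ge0$. We regard a fixed split as the case $\zeta=t$, $T=t+s$.

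**Step 1: the procedure must sometimes stop early.** At $\theta=e_1$, the power of $\varphi_d$ is at least $\Phi(1-z)-o(1)$. A fixed split has power at most $\Phi(\sqrt s-z)$ there, which rules out $s<1$.

In the remaining cases we claim that there are $t_0\in(0,1)$ and $p>0$ such that, for all large $d$,

$$\mathbb P_0(E)\ge p,\qquad E:=\{\zeta\le t_0\}. \tag{10}$$

For a fixed split with $t<1$, take any $t_0\in(t,1)$. For an adaptive split, take $t_0\in(0,1)$ with $T-t_0<1$. Its power at $e_1$ is at most

$$\mathbb P_{e_1}(E)+\Phi\big(\sqrt{(T-t_0)_+}-z\big).$$

So $\mathbb P_{e_1}(E)$ is bounded away from zero. Cauchy–Schwarz gives $\mathbb P_{e_1}(E)^2\le e^{t_0}\,\mathbb P_0(E)$, which proves (10).

**Step 2: early stopping misses a sparse signal.** Choose $\kappa\in(t_0,1)$ and put $a:=\sqrt{2\kappa\log d/t_0}$. The power of $\varphi_d$ at $ae_j$ tends to one, uniformly in $j$.

The likelihood ratios at time $t_0$ are $L_j=\exp(aX_j(t_0)-a^2t_0/2)$. Under the null they are independent with mean one. Choose $q\in(1,2]$ with $q\kappa<1$. Then

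$$d^{1-q}\,\mathbb E_0L_1^q=d^{-(q-1)(1-q\kappa)}. \tag{11}$$

For independent centered variables, the von Bahr–Esseen inequality states that $\mathbb E|\sum_jY_j|^q\le2\sum_j\mathbb E|Y_j|^q$. With (11), it shows that $d^{-1}\sum_jL_j\to1$ in $L^1$. Equation (11) also shows that $\mathbb E_0\max_jL_j/d$ decays polynomially in $d$.

Let $J:=\{j:|\beta_j|>1/\log d\}$, so that $|J|\le\log^2d$. On $E$, this set is known at time $t_0$. Hence

$$\frac1d\sum_j\mathbb P_{ae_j}(E,\ j\notin J)=\mathbb E_0\Big[\mathbf 1_E\,\frac1d\sum_{j\notin J}L_j\Big]\ge p-o(1).$$

On $E\cap\{j\notin J\}$, the conditional rejection probability under $ae_j$ is at most $\Phi(\sqrt T\,a/\log d-z)=\alpha+o(1)$. The power averaged over $j$ is therefore at most $1-p(1-\alpha)+o(1)$. This is a contradiction. ∎

## C Proof of Theorem 3

We express both optimal testing and learning through a limited number of posterior draws. These draws have almost the same law for label data as for Gaussian data, which lets us apply Theorem 1.

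Constants $C$ depend only on $\alpha$. Put

$$\varepsilon:=(n^3\rho^8)^{1/6},\qquad R:=\sqrt n\,\rho\ge1,\qquad K:=\lceil R^2/\varepsilon^2\rceil.$$

We may assume that $\varepsilon$ is below a constant depending on $\alpha$, since otherwise the claim is trivial. From $\varepsilon^6=(n\rho^3)^2R^2$ and the definition of $K$,

$$n^{-1/2}\le\rho\le n\rho^3\le\varepsilon^3,\qquad R/\sqrt K\le\varepsilon,\qquad K^2n\rho^4\le4\varepsilon^2. \tag{12}$$

### C.1 Reduction to a finite experiment

Draw independent uniform $S_i\in\{1,2\}$, and set $a_{i,S_i}:=x_i$ and $a_{i,3-S_i}:=x_{n+i}$. The array $a$ is independent of $S$. Condition on $a$ and define $\theta_{i,c}:=r(a_{i,c})/\sqrt2$. Then

$$\theta\in\Theta:=[-\rho/\sqrt2,\ \rho/\sqrt2]^{n\times2},\qquad\|\theta\|\le R.$$

The training data are now the independent vectors $V_i:=\sqrt2\,y_ie_{S_i}\in\mathbb R^2$. The law of $V_i$ has density $1+\theta_i^\top v$ with respect to the uniform law on its four values. That uniform law is symmetric and has covariance $I_2$. Call this experiment $\mathcal L$, and call the experiment $\mathcal N(\theta,I_{2n})$ $\mathcal G$.

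The test $\varphi$ is a function of $V$ with mean at most $\alpha$ at $\theta=0$. Given $\theta$ and $V$, the held-out labels are independent with means $r_i':=\sqrt2\,\theta_{i,3-S_i}$.

There are finitely many maps from $V$ to rejection regions of the form (2), and their powers are continuous on the compact set $\Theta$. By the minimax theorem, it suffices to prove the following statement:

*For each finitely supported prior $\pi$ on $\Theta$, some witness split test has $\pi$-average power at least that of $\varphi$ minus $C\varepsilon$.*

The resulting strategy can be chosen measurably in $a$. To see this, first round $\varphi$ down to a multiple of $\varepsilon$. This preserves calibration, costs at most $\varepsilon$ in power, and leaves only finitely many different games.

### C.2 Posterior draws

**Lemma 3.** *Let $\omega^0$ have any prior on a finite set, and let $\omega\mapsto\theta(\omega)$ take values in $\Theta$, with $\rho\le1/2$. Generate data from $\theta(\omega^0)$, and draw $\omega^1,\dots,\omega^K$ independently from the posterior. The laws of $(\omega^0,\dots,\omega^K)$ in $\mathcal L$ and $\mathcal G$ differ by at most $CK^2n\rho^4$ in total variation.*

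*Proof.* Replace the $n$ two-dimensional observations one at a time. When replacing observation $i$, condition on all the others. They have the same law before and after the replacement, and they induce a posterior $\nu$. Brackets $\langle\cdot\rangle$ will denote averages over independent draws from $\nu$.

Generate observation $i$ with parameter $\lambda\theta_i$, where $|\lambda|\le1$. In the two experiments its likelihood ratio $L_\lambda(\omega,v)$ is, respectively,

$$1+\lambda\theta_i^\top v\qquad\text{and}\qquad\exp\big(\lambda\theta_i^\top v-\lambda^2\|\theta_i\|^2/2\big).$$

An event $A$ concerning $(\omega^0,\dots,\omega^K)$ has probability

$$p(\lambda)=\mathbb E_v\langle\mathbf 1_A\,e^{\ell}\rangle,\qquad \ell:=\log\langle L_\lambda\rangle+\sum_{k=0}^K\log\frac{L_\lambda(\omega^k,v)}{\langle L_\lambda\rangle},$$

where $v$ follows its null law. By the symmetry of that law, $p$ is even.

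The values $p(0)$ and $p''(0)$ agree in the two experiments. Indeed, the coefficient of $\lambda^2$ in $e^\ell$ is linear in the second-order coefficients of $L_\lambda$ and quadratic in the first-order ones. The former have null mean zero. The products of the latter have the same means in both experiments, since $\mathbb E\,vv^\top=I_2$.

It remains to bound $p^{(4)}$. Put $H:=\rho(1+\|v\|)$. For $1\le j\le4$ we have $|\partial_\lambda^jL_\lambda|\le CH^jL_\lambda$. Thus the $j$th derivatives of $\log L_\lambda$ and $\log\langle L_\lambda\rangle$ are bounded by $CH^j$, and $|\ell^{(j)}|\le CKH^j$.

Under the joint law at $\lambda$, the variables $\omega^0,\dots,\omega^K$ are independent posterior draws given $v$. The first derivatives of the $K+1$ summands in $\ell$ are then independent, centered, and bounded by $CH$. Therefore

$$\mathbb E_\lambda\big[|\ell'|^j\,\big|\,v\big]\le CK^{j/2}H^j\qquad(j\le4).$$

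These bounds justify differentiation under the expectation, and they give

$$|p^{(4)}(\lambda)|\le\mathbb E_\lambda\big|\ell'^4+6\ell'^2\ell''+3\ell''^2+4\ell'\ell'''+\ell^{(4)}\big|\le CK^2\,\mathbb E_\lambda H^4\le CK^2\rho^4.$$

By Taylor's theorem, the two values of $p(1)$ differ by at most $CK^2\rho^4$. Summing over $i$ finishes the proof. ∎

### C.3 Transferring tests and learners

Fix $\pi$. Let $T_{\mathcal L}$ and $T_{\mathcal G}$ be the largest $\pi$-average powers of level-$\alpha$ tests in the two experiments. If $\Lambda$ is the mixture likelihood ratio, the Neyman–Pearson lemma gives, in either experiment,

$$T=\min_{0\le c\le1/\alpha}\big\{c\alpha+\mathbb E_0(\Lambda-c)_+\big\}.$$

Consider an auxiliary prior that tosses a fair coin, takes $\theta\sim\pi$ on heads, and takes $\theta=0$ on tails. Let $q$ be the posterior probability of heads. Then

$$\mathbb E_0(\Lambda-c)_+=2\,\mathbb E\,(q-c(1-q))_+.$$

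Replacing $q$ by the fraction of heads among $K$ posterior draws changes this by at most $(1+c)/\sqrt K$. Lemma 3 and (12) now yield

$$|T_{\mathcal L}-T_{\mathcal G}|\le C\varepsilon. \tag{13}$$

Return to the prior $\pi$, with true parameter $\theta^0$ and posterior draws $\theta^1,\dots,\theta^K$. Choose

$$\hat\beta\in\arg\max_{\|\beta\|\le1}\ \frac1K\sum_{k=1}^K\Phi(\beta^\top\theta^k-z).$$

Condition on the data. By symmetrization and the contraction inequality, the expected supremum over $\beta$ of the empirical objective minus its posterior mean is at most $2\Phi'(0)R/\sqrt K\le\varepsilon$. Hence $\hat\beta$ is within $\varepsilon$ of the best learner on average.

In $\mathcal G$, Theorem 1 shows that the best learner attains at least $T_{\mathcal G}$. Since $\hat\beta$ is a function of the posterior draws alone, Lemma 3 transfers its performance to $\mathcal L$. Together with (13), we obtain

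$$\mathbb E_{\mathcal L}\,\Phi(\hat\beta^\top\theta^0-z)\ge T_{\mathcal L}-C\varepsilon. \tag{14}$$

### C.4 Restricting the learner to the held-out points

We now work in $\mathcal L$. Put $b:=\rho/\varepsilon\le\varepsilon^2$. Obtain $\beta$ from $\hat\beta$ by setting to zero every entry whose absolute value exceeds $b$. The removed entries have $\ell^1$ norm at most $1/b$, so

$$|(\hat\beta-\beta)^\top\theta^0|\le\rho/b=\varepsilon. \tag{15}$$

The held-out coordinates should carry about half of the signal and half of the squared norm. The two imbalances are

$$D_1:=2\sum_i\beta_{i,3-S_i}\,\theta^0_{i,3-S_i}-\beta^\top\theta^0,\qquad D_2:=2\sum_i\beta_{i,3-S_i}^2-\|\beta\|^2.$$

Let $U:=(\theta^0,\dots,\theta^K)$. For fixed $U$ and uniform $S$, each $D_j$ is a Rademacher sum whose squared coefficients add up to at most $b^2$.

The components of $U$ are conditionally independent and identically distributed given $V$. So the mutual information satisfies

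$$I(U;S)\le I(U;V)\le(K+1)\,I(\theta^0;V)\le(K+1)R^2.$$

The last step uses that the Kullback–Leibler divergence of $V_i$ from its null law is at most the $\chi^2$ divergence, which equals $\|\theta_i\|^2$.

The Donsker–Varadhan inequality gives $\lambda\,\mathbb E|D_j|\le I(U;S)+\log2+\lambda^2b^2/2$ for every $\lambda>0$. Optimizing over $\lambda$ and using (12),

$$\mathbb E|D_j|\le CbR\sqrt K\le Cn\rho^3/\varepsilon^2\le C\varepsilon.$$

Take independent fair signs $\sigma_i$ and define

$$\tilde w_i:=\sqrt2\,\beta_{i,3-S_i}+\sigma_i\sqrt{(1-\|\beta\|^2)/n}.$$

Let $w:=\tilde w/\|\tilde w\|$, with an arbitrary choice if $\tilde w=0$. This vector uses only the pooled points, the training labels, and independent randomization.

The random signs contribute at most $\rho$ to $\tilde w^\top r'$ in $L^2$. The cross term in $\|\tilde w\|^2$ is at most $2\sqrt{2/n}$ in $L^2$. Consequently,

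$$\mathbb E|\tilde w^\top r'-\beta^\top\theta^0|\le C\varepsilon,\qquad\mathbb E\big|\|\tilde w\|^2-1\big|\le C\varepsilon,\qquad\|\tilde w\|_\infty\le3\varepsilon^2. \tag{16}$$

Outside an event of probability $C\varepsilon$, we have $\|\tilde w\|\in[1/2,2]$ and $\|w\|_\infty\le6\varepsilon^2$. The threshold in (2) is then $z+O(\varepsilon^2)$.

Condition on everything except the held-out labels. The statistic in (2) has mean $w^\top r'$ and variance in $[1-\rho^2,1]$. By the Berry–Esseen inequality, its rejection probability is $\Phi(w^\top r'-z)+O(\varepsilon)$.

Finally, $\sup_x|\Phi(cx-z)-\Phi(x-z)|\le C|c-1|$ for $c\in[1/2,2]$. Combining this with (14), (15) and (16), the $\pi$-average power of the split test is at least

$$\mathbb E_{\mathcal L}\,\Phi(\hat\beta^\top\theta^0-z)-C\varepsilon\ \ge\ T_{\mathcal L}-C\varepsilon.$$

The $\pi$-average power of $\varphi$ is at most $T_{\mathcal L}$. This proves the statement in Section C.1, and averaging over $a$ proves Theorem 3. ∎
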